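# Marginals and smoothing of transport plans with higher Sobolev regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a probability density $W^{s,p}$-regular if its $p$-th root lies in $W^{s,p}$. For $s=1$, Bindini showed that regular transport plans have regular marginals, and that a marginal-preserving smoothing converges strongly on them. We ask how many derivatives this theory can carry. For $1<p<\infty$, in every dimension and for every number of marginals, each of the two properties holds if and only if $s<2+1/p$. In this range the marginal map is continuous and open, and it obeys a dimension-free energy inequality. At higher orders both properties are restored by one first-order condition, $W^{1,sp}$-regularity, which is automatic exactly below the threshold.

## 1. Introduction

Let $N\ge2$ and $\rho_1,\dots,\rho_N\in\mathcal P(\mathbb R^d)$. Multi-marginal Optimal Transport minimizes a cost over the set $\Pi(\rho_1,\dots,\rho_N)$ of probabilities on $(\mathbb R^d)^N$ with these marginals. In Density Functional Theory the plan is the squared modulus of a wave-function, so regularity assumptions bear on a root of its density. We identify absolutely continuous measures with their densities.

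**Definition 1.** Let $1<p<\infty$ and $s\ge1$. A probability density $\mu$ is *$W^{s,p}$-regular*, written $\mu\in\mathcal P^{s,p}$, if $\mu^{1/p}\in W^{s,p}$. We set $d^{s,p}(\mu,\nu)=\|\mu^{1/p}-\nu^{1/p}\|_{W^{s,p}}$.

Bindini [2] studied the case $s=1$, together with the following operator from [3]. Let $\eta^\varepsilon$ be the centred Gaussian on $\mathbb R^d$ with covariance $\varepsilon I$. For $\mu\in\Pi(\rho_1,\dots,\rho_N)$ with absolutely continuous marginals, put $\rho_j^\varepsilon=\rho_j*\eta^\varepsilon$, $\Lambda=\mu*(\eta^\varepsilon)^{\otimes N}$ and
$$
P(X,Y)=\Lambda(Y)\prod_{j=1}^N\frac{\eta^\varepsilon(y_j-x_j)\rho_j(x_j)}{\rho_j^\varepsilon(y_j)},\qquad \Theta^\varepsilon[\mu](X)=\int P(X,Y)\,dY. \tag{1.1}
$$
The plan $\Theta^\varepsilon[\mu]$ has the same marginals as $\mu$ and converges weakly to it as $\varepsilon\to0$ [2, Lemma 5.2, Theorem 7.5]. If $\mu\in\mathcal P^{1,p}$, then its marginals belong to $\mathcal P^{1,p}$ and the convergence holds in $d^{1,p}$ [2, Theorems 3.2 and 7.6].

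Wave-functions in the domain of a Coulomb Hamiltonian have two derivatives, so it is natural to pose the following

**Problem:** *For which $s$ are the marginals of a $W^{s,p}$-regular plan $W^{s,p}$-regular? For which $s$ does $\Theta^\varepsilon[\mu]$ converge to $\mu$ in $d^{s,p}$?*

It is remarked in [2] that the construction adapts to smoothness imposed on the density itself. On roots, however, taking a marginal is the nonlinear operation $f\mapsto\|f(x,\cdot)\|_{L^p}$, and already $f\mapsto|f|$ is bounded on $W^{s,p}$ only for $s<1+1/p$. It turns out that the sign condition $f\ge0$ is worth exactly one more derivative. Below, $\mathcal E^{s,p}(\mu)$ is the $p$-th power of the $W^{s,p}$ seminorm of $\mu^{1/p}$, normalized as in Section 2.

**Theorem 1.1.** *Let $d\ge1$, $N\ge2$, $1<p<\infty$ and $s\ge1$. For measures on $(\mathbb R^d)^N$ the following are equivalent:*

- *(a) $s<2+1/p$;*
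- *(b) $\mathcal P^{s,p}\subseteq\mathcal P^{1,sp}$;*
- *(c) $\mathcal P^{s,p}$ is convex;*
- *(d) the marginals of every $\mu\in\mathcal P^{s,p}$ are $W^{s,p}$-regular;*
- *(e) $d^{s,p}(\Theta^\varepsilon[\mu],\mu)\to0$ for every $\mu\in\mathcal P^{s,p}$ with $W^{s,p}$-regular marginals.*

*When they hold, the marginal map $\pi\colon\mathcal P^{s,p}((\mathbb R^d)^N)\to\mathcal P^{s,p}(\mathbb R^d)^N$ is continuous and open, and*
$$
\sum_{j=1}^N\mathcal E^{s,p}(\rho_j)\le C\,\mathcal E^{s,p}(\mu),\qquad \sup_{\varepsilon>0}\mathcal E^{s,p}(\Theta^\varepsilon[\mu])\le C\,\mathcal E^{s,p}(\mu), \tag{1.2}
$$
*with $C$ depending only on $s$ and $p$.*

Condition (b) indicates what survives at higher orders.

**Theorem 1.2.** *Let $1<p<\infty$, and let $s\ge1$ be arbitrary.*

- *(i) If $\rho_1,\dots,\rho_N\in\mathcal P^{s,p}$, then $\Theta^\varepsilon[\mu]\in\mathcal P^{s,p}$ for every $\mu\in\Pi(\rho_1,\dots,\rho_N)$, and*
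$$\mathcal E^{s,p}(\Theta^\varepsilon[\mu])\le C(s,p)\Big(\sum_j\mathcal E^{s,p}(\rho_j)+Nd\,\varepsilon^{-sp/2}\Big).$$
- *(ii) The class $\mathcal Q^{s,p}:=\mathcal P^{s,p}\cap\mathcal P^{1,sp}$ is convex and stable under taking marginals. Moreover $d^{s,p}(\Theta^\varepsilon[\mu],\mu)\to0$ for every $\mu\in\mathcal Q^{s,p}$.*

Thus the higher-order theory for $p=2$ rests on the first-order spaces of [2] with exponent $2s$. In Section 8 we deduce that Lieb's description of one-particle densities extends to $H^s$ exactly for $s<5/2$ in the case of non-negative bosonic wave-functions, and exactly for $s<3/2$ in the case of fermions.

For $s=1$ and $p=2$, the first inequality in (1.2) is that of M. and T. Hoffmann-Ostenhof [11], and the continuity of $\pi$ is due to Brezis [13, Appendix]. Bindini and De Pascale [4] proved openness for symmetric plans in this case, and we borrow their diagonal argument. Other first-order smoothings appear in [7, 12].

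For $s=2$, the inclusion (b) is the square-root theorem of Lions and Villani [15], which is close to Maz'ya's truncation inequality [16]. The marginal inequality at $s=2$ can be assembled from it and from the convexity of higher-order Fisher informations, studied by Lions and Toscani [14] and Bobkov [5]. We have not found the statements for non-integer $s>1$, the threshold, or any higher-order convergence of $\Theta^\varepsilon$ in the literature.

The threshold $1+1/p$ for $f\mapsto|f|$ is due to Bourdaud and Meyer [6] and Oswald [17]. Our proof of (b) combines the use of Hardy's inequality between zeros, as in [6], with a Sobolev version of a Glaeser inequality of Ghisi and Gobbino [8, Proposition 3.4]. The class $\mathcal Q^{s,p}$ is analogous to the Adams–Frazier space $W^{s,p}\cap\dot W^{1,sp}$ [1], and to the Hölder cone of flat functions of Ray and Schmidt-Hieber [18]. Our main tool is an integrated, finite-difference counterpart of their flatness seminorm. It is convex in the density and it also controls products and quotients, which is what (1.1) requires.

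## 2. Notation and preliminary results

Throughout,
$$m=\lceil s\rceil,\qquad k=m-1,\qquad q=sp,\qquad s_*=2+1/p.$$
Constants implicit in $\lesssim$ and $\simeq$ depend only on $s$ and $p$. For non-integer $s$, $W^{s,p}$ is the Sobolev–Slobodeckij space, and $\sigma=s-k$. The Hardy–Littlewood maximal operator on $\mathbb R$ is denoted by $\mathcal M$.

For $\omega\colon(0,\infty)\to[0,\infty]$ let
$$
\langle\omega\rangle=\int_0^\infty\omega(h)\frac{dh}{h^{1+q}}\quad(s\notin\mathbb N),\qquad \langle\omega\rangle=\sup_{h>0}\frac{\omega(h)}{h^q}\quad(s\in\mathbb N).
$$
For $f\in L^p(\mathbb R^D)$ and a coordinate vector $e$, let $\Delta^m_{he}$ be the $m$-th difference with step $he$, and set
$$[f]_e^p=\big\langle\|\Delta^m_{he}f\|_p^p\big\rangle,\qquad [f]^p=\sum_e[f]_e^p,\qquad \mathcal E^{s,p}(\mu)=[\mu^{1/p}]^p.$$
For $s=1$ this is the energy of [2]. We use the following standard facts [19, §2.5].

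- $W^{s,p}$ consists of the $f\in L^p$ with $[f]<\infty$, and $\|f\|_p+[f]$ is an equivalent norm.
- For integer $s$, $[f]_e=\|\partial_e^mf\|_p$. For non-integer $s$ and $D=1$,
$$[f]^p\simeq\iint\frac{|f^{(k)}(x)-f^{(k)}(y)|^p}{|x-y|^{1+\sigma p}}\,dx\,dy.$$
- $[f]_e^p$ is the integral of the one-dimensional quantity over the lines parallel to $e$.

In convergence proofs we pass to subsequences freely. Dominated convergence includes the version in which the dominating functions converge in $L^1$.

For $s>1$ and $f\in W^{s,p}(\mathbb R)$, define for a.e. $x$
$$T_x(h)=\sum_{j=0}^kf^{(j)}(x)\frac{h^j}{j!},\qquad R(x,h)=f(x+h)-T_x(h).$$

**Lemma 2.1.** *There is $H\geq0$ with $\|H\|_p\lesssim[f]$ such that, for a.e. $x$,*
$$|R(x,h)|\le H(x)|h|^s\quad\text{for all }h\in\mathbb R,\qquad \big\langle|R(x,\cdot)|^p\big\rangle\le H(x)^p.$$

*Proof.* Let $v(t)=|f^{(k)}(x+t)-f^{(k)}(x)|$. Taylor's formula and Hölder's inequality give
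$$|R(x,h)|^p\lesssim|h|^{kp-1}\int_{|t|\le|h|}v(t)^p\,dt.$$
For integer $s$ take $H=C\mathcal Mf^{(m)}$. Otherwise take $H(x)^p=C\int v(t)^p|t|^{-1-\sigma p}dt$; the second bound then follows from Fubini's theorem. ∎

### 2.1. Roots of non-negative Sobolev functions

For $s>1$ and $0\le f\in W^{s,p}(\mathbb R)$, set
$$\lambda_f=\max_{1\le j\le k}|f^{(j)}/f|^{1/j},\qquad A_f=f\lambda_f^s$$
on $\{f>0\}$, and $\lambda_f=A_f=0$ elsewhere. Recall that $T_x=0$ for a.e. $x\in\{f=0\}$.

**Lemma 2.2.** *If $g=f^{1/s}\in W^{1,q}(\mathbb R)$, then $\|A_f\|_p^p\lesssim[f]^p+\|g'\|_q^q$.*

*Proof.* Let $G=H+(\mathcal Mg')^s$. Since $g(x+h)\le g(x)+2|h|\mathcal Mg'(x)$, we have $|T_x(h)|\lesssim f(x)+G(x)|h|^s$. Where $f(x)>0$, the polynomial $T_x$ is therefore $O(f(x))$ on $|h|\le(f(x)/G(x))^{1/s}$. Its coefficients satisfy $|f^{(j)}|\lesssim f\,(G/f)^{j/s}$. Hence $A_f\lesssim G$, and the maximal theorem concludes. ∎

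**Theorem 2.3.** *Let $1\le s<s_*$ and $0\le f\in W^{s,p}(\mathbb R^D)$. Then $f^{1/s}\in W^{1,q}$, and $\|\partial_ef^{1/s}\|_q^q\lesssim[f]_e^p$.*

*Proof.* We may assume $s>1$ and, by slicing, $D=1$. Let $B=|f'|^sf^{1-s}\mathbf 1_{\{f>0\}}$. It suffices to show $\|B\|_p\lesssim[f]$, since the functions $(f+t)^{1/s}$ have derivatives bounded by $B^{1/s}$ and converge uniformly to $f^{1/s}$ as $t\downarrow0$. Consider a point $x$ with $f(x)>0$ and $f'(x)\ne0$.

If $s\le2$, take $h=-2f(x)/f'(x)$ in $0\le f(x)+f'(x)h+H(x)|h|^s$. This gives $B\le2^sH$.

Now let $2<s<s_*$, so that $k=2$, $\sigma p<1$ and $f\in C^1$. The closed set $Z=\{f'=0\}$ is non-empty, because $f$ attains its maximum. Put $\delta(x)=\operatorname{dist}(x,Z)$ and $h=-4f(x)/f'(x)$.

If $2|h|>\delta(x)$, then $B(x)\le8^{s-1}|f'(x)|\delta(x)^{1-s}$. Otherwise $f$ decreases on the way from $x$ to $x+2h$. Since $4T_x(h)-T_x(2h)=3f(x)+2hf'(x)=-5f(x)$, we get
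$$12H(x)|h|^s\ge4R(x,h)-R(x,2h)=4f(x+h)-f(x+2h)+5f(x)\ge4f(x).$$
In both cases,
$$B\lesssim H+|f'|\,\delta^{-1-\sigma}\qquad\text{a.e. on }\mathbb R\setminus Z. \tag{2.1}$$

Let $I$ be a component of $\mathbb R\setminus Z$. As $f'$ vanishes on $\partial I$, the classical Hardy inequality gives
$$\int_I|f'|^p\delta^{-(1+\sigma)p}\lesssim\int_I|f''|^p\delta^{-\sigma p}.$$
Because $\sigma p<1$, the fractional Hardy inequality [9, §§1.4.2, 1.4.4] holds without boundary conditions: for bounded intervals $J$ and $w\in W^{\sigma,p}(J)$,
$$
\int_J\frac{|w|^p}{\operatorname{dist}(\cdot,\partial J)^{\sigma p}}\lesssim\iint_{J\times J}\frac{|w(x)-w(y)|^p}{|x-y|^{1+\sigma p}}\,dx\,dy+|J|^{-\sigma p}\int_J|w|^p.
$$
Take $w=f''$. If $I$ is bounded, choose $J=I$. Then $\int_Iw=0$, so by Jensen's inequality the last term is at most the double integral. If $I$ is a half-line, let $J\subset I$ share its endpoint and let $|J|\to\infty$; the last term disappears. Summing over $I$, the second term of (2.1) has $L^p$ norm $\lesssim[f]$. ∎

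This proves (a)⇒(b). Together with Lemma 2.2 it also gives
$$\|A_f\|_p\lesssim[f]\qquad\text{for }0\le f\in W^{s,p}(\mathbb R),\quad 1<s<s_*. \tag{2.2}$$

## 3. Energy of regular measures

We now replace $\mathcal E^{s,p}$ by a convex functional. For $a=(a_0,\dots,a_m)\in[0,\infty)^{m+1}$, let $|a|=\sum a_i$ and $\Delta^ja=\sum_{i=0}^j(-1)^{j-i}\binom jia_i$. Define
$$
\tau(a)=\max_{1\le j\le m}\Big(\frac{|\Delta^ja|}{|a|}\Big)^{1/j},\qquad\Psi(a)=|a|\,\tau(a)^{mp},
$$
with $\tau(0)=0$. Note that $\tau\le2$. Functions and products of vectors are taken entrywise.

**Lemma 3.1.**

- *(i) $\Psi$ is continuous, convex and positively $1$-homogeneous.*
- *(ii) $\tau(a^p)\simeq\tau(a)$ and $\tau(ab)\lesssim\tau(a)+\tau(b)$. If $a$ has positive entries, then $\tau(1/a)\lesssim\tau(a)$.*
- *(iii) Suppose $\Gamma\in C^m(0,\infty)$, $\Gamma(0)=0$ and $|\Gamma^{(j)}(t)|\le Kt^{1-j}$ for $0\le j\le m$. Then $|\Delta^m\Gamma(a)|\lesssim K|a|\tau(a)^m$.*

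*Proof.* For (i), $\Psi$ is the maximum of the functions $|\Delta^ja|^{mp/j}|a|^{1-mp/j}$. These are perspectives of convex powers, composed with linear maps.

The upper bounds in (ii) and (iii) are trivial if one of the vectors is zero, or if a value of $\tau$ on the right exceeds a small constant $c>0$. Otherwise normalize $|a|=m+1$; the hypothesis of (iii) is invariant under $\Gamma\mapsto\Gamma(t\,\cdot)/t$. The polynomial $U(t)=\sum_{j=0}^m\binom tj\Delta^ja$ satisfies $U(i)=a_i$. For $c$ small, on $[0,m]$ we have
$$\tfrac12\le U\le2,\qquad|U^{(j)}|\lesssim\tau(a)^j\quad(1\le j\le m).$$
By the chain rule, the $j$-th derivatives of $U^p$, $U^{1/p}$, $1/U$ and $\Gamma(U)/K$ are $O(\tau(a)^j)$. By Leibniz's rule, the $j$-th derivative of a product of two such polynomials is $O((\tau(a)+\tau(b))^j)$. Finally, a $j$-th difference with unit step is a value of the $j$-th derivative. ∎

In particular,
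$$\Psi(b^p)\simeq\big(|b|\,\tau(b)^m\big)^p\ge|\Delta^mb|^p. \tag{3.1}$$

**Definition 2.** For $0\le\mu\in L^1(\mathbb R^D)$ and $e\in\mathbb R^D$, let $\mu_{x,h}=(\mu(x+ihe))_{i=0}^m$ and
$$\omega_e(\mu;h)=\int\Psi(\mu_{x,h})\,dx,\qquad\mathcal J_e(\mu)=\langle\omega_e(\mu;\cdot)\rangle.$$

By Lemma 3.1(i), $\mathcal J_e$ is convex and subadditive. By Jensen's inequality, $\omega_e(\mu;h)$ does not increase when $\mu$ is convolved with a probability. It also does not increase when some variables are integrated out and $e$ is replaced by its projection on the remaining ones.

**Proposition 3.2.** *For every coordinate vector $e$, we have $[\mu^{1/p}]_e^p\lesssim\mathcal J_e(\mu)$. If $\mu^{1/p}\in W^{s,p}$ and $\mu^{1/q}\in W^{1,q}$, then*
$$\mathcal J_e(\mu)\lesssim[\mu^{1/p}]_e^p+\|\partial_e\mu^{1/q}\|_q^q.$$

*Proof.* The first bound follows from (3.1), and so does the second when $s=1$. Let $s>1$. By slicing, take $D=1$. Put $f=\mu^{1/p}$, $\lambda=\lambda_f$, and
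$$\bar R(x,h)=\sum_{i=1}^m|R(x,ih)|,\qquad\Phi(t)=\min(t^{kp},t^{mp}).$$
We claim that for a.e. $x$ and all $h>0$,
$$\Psi(\mu_{x,h})\lesssim\bar R(x,h)^p+f(x)^p\,\Phi(\lambda(x)h). \tag{3.2}$$

Let $b=f_{x,h}$. If $f(x)=0$ or $\lambda h\ge1$, then $|b|\lesssim\bar R+f(x)(\lambda h)^k$, and (3.2) follows from $\tau\le2$.

In the remaining case, $|\Delta^jb|\lesssim f(x)(\lambda h)^j+\bar R$ for $1\le j\le m$. Consider $|\Delta^jb|^{m/j}|b|^{1-m/j}$. If $\bar R\le f(x)(\lambda h)^j$, it is $O(f(x)(\lambda h)^m)$, because $|b|\ge f(x)$. If not, it is $O(\bar R)$, because $|\Delta^jb|\le2^j|b|$. Taking the maximum over $j$ and using (3.1) proves the claim.

Since $k<s\le m$, we have $\langle\Phi(\lambda\,\cdot)\rangle=C\lambda^q$ with $C<\infty$. Hence $\mathcal J_e(\mu)\lesssim\|H\|_p^p+\|A_f\|_p^p$, and Lemmas 2.1 and 2.2 apply. ∎

Applied with the parameters $(1,q)$, the proposition recovers the fact that $\mathcal P^{1,q}$ is convex and stable under marginals. Applied with $(s,p)$, it then gives the same for $\mathcal Q^{s,p}$. For $s<s_*$, Theorem 2.3 yields
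$$\mathcal J_e(\mu)\simeq[\mu^{1/p}]_e^p\qquad(\mu\in\mathcal P^{s,p}). \tag{3.3}$$
This proves (a)⇒(c), (a)⇒(d), and the first inequality in (1.2).

Integer orders will need a convergence criterion. Fix a coordinate vector $e$ and write $\partial=\partial_e$. We say that a polynomial has *weight* $j$ if each of its monomials does, where a variable with index $i$ has weight $i$.

**Lemma 3.3.** *Let $s=m$ be an integer and $\mathcal J_e(\mu)<\infty$. Then $\partial^j\mu=\mu S_j[\mu]$ with $S_j[\mu]\in L^{q/j}(\mu)$, for $1\le j\le m$.*

*Set $V_j[\mu]=\mu^{j/q}S_j[\mu]\in L^{q/j}(\mathbb R^D)$. If $\mathcal J_e(\mu^n)<\infty$ and $V_j[\mu^n]\to V_j[\mu]$ in $L^{q/j}$ for every $j$, then $[(\mu^n)^{1/p}-\mu^{1/p}]_e\to0$.*

*Proof.* Let $t$ be the exponent conjugate to $q/j>1$. For a test function $\varphi$, Hölder's inequality gives
$$\Big|\int\varphi\,h^{-j}\Delta^j_{he}\mu\Big|\le\mathcal J_e(\mu)^{j/q}\Big(\int|\varphi(x)|^t|\mu_{x,h}|\,dx\Big)^{1/t}.$$
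Letting $h\to0$ shows that $\partial^j\mu$ is a bounded functional on $L^t(\mu)$. This is the first assertion.

On a.e. line we now have $\mu\in W^{m,1}$ and $\mu^{1/p}\in W^{m,p}$. The chain rule on $\{\mu>0\}$ gives $\partial^m\mu^{1/p}=\mathcal B(V_1,\dots,V_m)$, for a fixed polynomial $\mathcal B$ of weight $m$. Both sides vanish a.e. on $\{\mu=0\}$. By Hölder's inequality, $\mathcal B$ is continuous from $\prod_jL^{q/j}$ to $L^p$. ∎

## 4. Regularity of $\Theta$

In Sections 4–6, $e$ is a coordinate vector of the first factor $\mathbb R^d$, and $X=(x_1,\hat X)$. The other factors are treated in the same way. Under the probability $P$ of (1.1), $Y$ has law $\Lambda$, and $(x_1,y_1)$ has law $\rho_1(x_1)\eta^\varepsilon(y_1-x_1)$.

*Proof of Theorem 1.2(i).* We can write $\Theta^\varepsilon[\mu]=\rho_1(x_1)G(x_1,\hat X)$, where
$$G(x,\hat X)=\int\eta^\varepsilon(y-x)\gamma(y,\hat X)\,dy$$
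and $\gamma(y,\cdot)$ is the conditional probability density of $\hat X$ given $y_1=y$. For a.e. $\hat X$, the function $G(\cdot,\hat X)$ is smooth, and either positive or identically zero. In the former case,
$$|\partial^lG^{1/p}|\le C_l\,G^{1/p}\sum_{i=1}^l|\partial^iG/G|^{l/i}\qquad(l\ge1).$$
Up to sign, $\partial^iG/G$ is an average of $\partial^i\eta^\varepsilon/\eta^\varepsilon$. Jensen's inequality therefore gives, for every $x$,
$$\int|\partial^lG^{1/p}(x,\hat X)|^p\,d\hat X\le C_l\sum_{i=1}^l\int\Big|\frac{\partial^i\eta^\varepsilon}{\eta^\varepsilon}\Big|^{lp/i}\eta^\varepsilon\le C_l\,\varepsilon^{-lp/2}.$$

Consider the linear map $M_\mu u=u(x_1)G^{1/p}$, which preserves $L^p$ norms. When $\varepsilon=1$, Leibniz's rule shows that on each line parallel to $e$ it maps $W^{l,p}(\mathbb R)$ boundedly into $L^p(d\hat X;W^{l,p}(\mathbb R))$, for all integers $l\ge0$. Real interpolation and scaling give, at every order $s$,
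$$[M_\mu u]_e\lesssim[u]_e+\varepsilon^{-s/2}\|u\|_p. \tag{4.1}$$
Take $u=\rho_1^{1/p}$ and sum over the $Nd$ directions. ∎

The same argument extends [2, Theorem 5.1] to all orders.

**Proposition 4.1.** *Let $\mu^n\rightharpoonup\mu$, and suppose that the marginals of $\mu^n$ converge to those of $\mu$ in $\mathcal P^{s,p}$. Then $d^{s,p}(\Theta^\varepsilon[\mu^n],\Theta^\varepsilon[\mu])\to0$ for each $\varepsilon>0$.*

*Proof.* We may assume that the marginals converge a.e. The Gaussian convolutions in (1.1) converge everywhere. For fixed $x_1$, the expression (1.1) for $P$ with the factor $\rho_1(x_1)$ omitted is a probability density in $(\hat X,Y)$. By Scheffé's lemma, $G^n(x_1,\cdot)\to G(x_1,\cdot)$ in $L^1$. Hence $M_{\mu^n}u\to M_\mu u$ in $L^p$ for all $u\in L^p$.

If $u\in C_c^\infty$, then (4.1) at order $m+1$ and interpolation give $[M_{\mu^n}u-M_\mu u]_e\to0$. Since (4.1) is uniform in $n$, this extends to all $u\in W^{s,p}$, and then to $[M_{\mu^n}u_n-M_\mu u]_e\to0$ whenever $u_n\to u$ in $W^{s,p}$. Take $u_n=(\rho_1^n)^{1/p}$. ∎

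## 5. Continuity of $\Theta$ in $\varepsilon$

**Lemma 5.1.** *Let $\xi$ have law $\nu$, let $\xi^\varepsilon=\xi+\sqrt\varepsilon\,Z$ with $Z$ an independent standard Gaussian, and let $v\in L^t(\nu)$, $1\le t<\infty$. Then*
$$\big\|\mathbb E[v(\xi)\mid\xi^\varepsilon]-v(\xi)\big\|_t\to0\qquad(\varepsilon\to0).$$
*Consequently, $\Theta^\varepsilon[\mu]\to\mu$ in $L^1$ for every absolutely continuous $\mu$.*

*Proof.* For bounded Lipschitz $v$, the norm is at most $2\|v(\xi)-v(\xi^\varepsilon)\|_t\to0$. The general case follows by density.

For the consequence, take $\nu=\rho_1\otimes\dots\otimes\rho_N$ and $v=d\mu/d\nu$. By (1.1), the density of $\Theta^\varepsilon[\mu]$ with respect to $\nu$ is $\mathbb E\big[\mathbb E[v(\xi)\mid\xi^\varepsilon]\mid\xi\big]$. ∎

The key estimate holds at each scale $h$ separately.

**Lemma 5.2.** *For every probability density $\mu$ and all $\varepsilon,h>0$, we have $\omega_e(\Theta^\varepsilon[\mu];h)\lesssim\omega_e(\mu;h)$.*

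*Proof.* Translate $X$ and $Y$ together, in the direction $\bar e=(e,e)$. By Jensen's inequality, $\omega_e(\Theta^\varepsilon[\mu];h)\le\omega_{\bar e}(P;h)$. The Gaussian factors of $P$ are constant in this direction; only $\rho_1(x_1)$, $\rho_1^\varepsilon(y_1)$ and $\Lambda(Y)$ vary. Lemma 3.1(ii) gives
$$\Psi(P_{(X,Y),h})\lesssim|P_{(X,Y),h}|\Big(\tau((\rho_1)_{x_1,h})^{mp}+\tau((\rho_1^\varepsilon)_{y_1,h})^{mp}+\tau(\Lambda_{Y,h})^{mp}\Big).$$
The functions $\rho_1$, $\rho_1^\varepsilon$ and $\Lambda$ are marginals of $P$, and $|a|$ is linear in $a$. The integral of the right side is therefore
$$\omega_e(\rho_1;h)+\omega_e(\rho_1^\varepsilon;h)+\omega_e(\Lambda;h)\le3\,\omega_e(\mu;h).\qquad∎$$

With (3.3), this proves the second inequality in (1.2). The next result completes the proof of Theorem 1.2 and gives (a)⇒(e).

**Theorem 5.3.** *If $\mu\in\mathcal Q^{s,p}$, then $d^{s,p}(\Theta^\varepsilon[\mu],\mu)\to0$.*

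*Proof.* Write $\Theta=\Theta^\varepsilon[\mu]$. We know that $\mathcal J_e(\mu)<\infty$ and that $\Theta^{1/p}\to\mu^{1/p}$ in $L^p$.

Suppose that $s\notin\mathbb N$. Then $\|\Delta_{he}^m(\Theta^{1/p}-\mu^{1/p})\|_p^p$ tends to zero for each $h$. By (3.1) and Lemma 5.2 it is at most $C\omega_e(\mu;h)$, so dominated convergence applies.

Suppose now that $s=m$. For $j\le m$, Leibniz's rule gives $\partial_{\bar e}^jP=PW_j$, where
$$W_j=\mathcal C_j\big(S[\rho_1](x_1),\,S[\rho_1^\varepsilon](y_1),\,S[\Lambda](Y)\big),\qquad S=(S_1,\dots,S_m).$$
Here $\mathcal C_j$ is a fixed polynomial of weight $j$. It satisfies $\mathcal C_j(a,a,c)=c_j$, because equal factors in the numerator and denominator cancel.

Under $P$ we have $S_i[\rho_1^\varepsilon](y_1)=\mathbb E[S_i[\rho_1](x_1)\mid y_1]$. By Lemma 5.1, the $i$-th components of the first two arguments differ by $o(1)$ in $L^{q/i}(P)$. Also, by Jensen's inequality,
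$$\|S_i[\Lambda]\|_{L^{q/i}(\Lambda)}\le\|S_i[\mu]\|_{L^{q/i}(\mu)}.$$
Hölder's inequality now gives $\|W_j-S_j[\Lambda]\|_{L^{q/j}(P)}\to0$. Since $S_j[\Theta]=\mathbb E[W_j\mid X]$, we obtain
$$\limsup_{\varepsilon\to0}\|V_j[\Theta]\|_{q/j}\le\|V_j[\mu]\|_{q/j}. \tag{5.1}$$

Let $V$ be a weak limit point of $V_j[\Theta]$ in $L^{q/j}$. We have $\Theta^{1-j/q}V_j[\Theta]=\partial^j\Theta$, and $\Theta^{1-j/q}\to\mu^{1-j/q}$ strongly in the dual Lebesgue space. Hence $V=V_j[\mu]$ on $\{\mu>0\}$, and (5.1) forces $V=0$ elsewhere. By uniform convexity, $V_j[\Theta]\to V_j[\mu]$ strongly. We conclude by Lemma 3.3. ∎

## 6. Continuity and openness of the marginal map

In this section $s<s_*$. On $\mathbb R^D$, we compute $A_f$, $\lambda_f$ and $\bar R$ along the lines parallel to $e$.

**Lemma 6.1.** *If $s>1$, $f_n\ge0$ and $f_n\to f$ in $W^{s,p}(\mathbb R^D)$, then $A_{f_n}\to A_f$ in $L^p$.*

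*Proof.* By slicing, (2.2) and dominated convergence, it is enough to treat $D=1$. Choose a smooth $\theta\ge0$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\Gamma_\delta(t)=t\,\theta(t/\delta)$. We first show that
$$[\Gamma_\delta(f)]\to0\qquad(\delta\to0). \tag{6.1}$$
For non-integer $s$, Lemma 3.1(iii) gives $|\Delta^m_h\Gamma_\delta(f)(x)|^p\le C\Psi((f^p)_{x,h})$ uniformly in $\delta$. Thus (6.1) follows from (3.3) and dominated convergence. For $s=2$, use instead $|\Gamma_\delta(f)''|\le C(|f''|+A_f)\mathbf 1_{\{0<f<2\delta\}}$.

Lemma 3.1(iii) also shows that $\theta(f/\delta)-1\in W^{s,p}(\mathbb R)$. This space is an algebra, so $f_n\theta(f/\delta)\to\Gamma_\delta(f)$ in it. The functions $f_n\theta(f/\delta)$ and $f_n$ agree on the open set $\{f<\delta\}$. Hence, by (2.2),
$$\|A_f\|_{L^p(f<\delta)}+\limsup_n\|A_{f_n}\|_{L^p(f<\delta)}\lesssim[\Gamma_\delta(f)].$$
By Sobolev embedding, $f_n\to f$ uniformly and $f_n^{(j)}\to f^{(j)}$ in $L^{q/j}$ for $1\le j\le k$. So $A_{f_n}\to A_f$ in $L^p(f\ge\delta)$. Now let $\delta\to0$. ∎

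**Theorem 6.2.** *The map $\pi$ is continuous and open.*

*Proof.* Let $\mu^n=f_n^p\to\mu=f^p$ in $d^{s,p}$. Denote the first marginals by $\rho^n=u_n^p$ and $\rho=u^p$. Then $u_n\to u$ in $L^p$. We may assume that $f_n$, its derivatives along $e$ up to order $k$, and (when $s>1$) $A_{f_n}$ converge a.e.

Let $s\notin\mathbb N$. By (3.1), Jensen's inequality and (3.2),
$$\|\Delta^m_{he}u_n\|_p^p\lesssim\int\big(\bar R_n^p+f_n^p\,\Phi(\lambda_{f_n}h)\big)\,dX.$$
We check that both integrands converge in $L^1(dX\,h^{-1-q}dh)$. For the first, this follows from Lemma 2.1, since $R$ is linear in $f$. The second converges a.e.: this is clear on $\{f>0\}$, while on $\{f=0\}$ it is at most $A_{f_n}^ph^q\to0$. Its integral is $C\|A_{f_n}\|_p^p$, which converges to $C\|A_f\|_p^p$, so Scheffé's lemma applies. Dominated convergence now gives $[u_n-u]_e\to0$.

For $s=1$ we have $V_1[\mu]=p\,\partial f$. For $s=2$,
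$$V_1[\mu]=pf^{-1/2}\partial f,\qquad|V_1[\mu]|^2=p^2A_f,\qquad V_2[\mu]=p\,\partial^2f+p(p-1)A_f.$$
In both cases $V_j[\mu^n]\to V_j[\mu]$ in $L^{q/j}$, using Lemma 6.1 when $s=2$. Moreover,
$$V_j[\rho](x)=\int\Big(\frac{\mu(x,\hat X)}{\rho(x)}\Big)^{1-j/q}V_j[\mu](x,\hat X)\,d\hat X,\qquad|V_j[\rho](x)|\le\|V_j[\mu](x,\cdot)\|_{q/j}.$$
Along a subsequence, the identity gives $V_j[\rho^n]\to V_j[\rho]$ a.e. on $\{\rho>0\}$. The inequality gives the same on $\{\rho=0\}$, and it supplies a domination. Lemma 3.3 completes the proof of continuity.

For openness, let $\mu\in\mathcal P^{s,p}$ and let $\rho_j^n\to\rho_j$ in $d^{s,p}$ for each $j$. Couple $\rho_j$ with $\rho_j^n$ so that the two variables differ with probability $\frac12\|\rho_j-\rho_j^n\|_1$. Gluing these couplings to $\mu$ produces plans $\nu^n\in\Pi(\rho^n_1,\dots,\rho^n_N)$ converging to $\mu$ in total variation. By Proposition 4.1 and Theorem 5.3, $\Theta^{\varepsilon_n}[\nu^n]\to\mu$ in $d^{s,p}$ if $\varepsilon_n\to0$ slowly enough. These plans have marginals $\rho_j^n$. ∎

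## 7. Counterexamples

Fix $s\ge s_*$. We show that (b)–(e) all fail, which completes the proof of Theorem 1.1.

It suffices to take $d=1$ and $N=2$, with variables $(x,y)$. In general, multiply the examples by a product $\nu$ of one-dimensional densities with $p$-th roots in $C_c^\infty$, one for each remaining coordinate. By (1.1), $\Theta^\varepsilon[\mu\otimes\nu]=\Theta^\varepsilon[\mu]\otimes\nu$.

Let $0\le\zeta\in C_c^\infty(-1,1)$ equal $1$ near $0$.

**Example 1 (failure of (b)).** Let $\mu^{1/p}=c\,x^2\zeta(x)\zeta(y)$. Near the origin, $|\partial_x\mu^{1/q}|^q$ is a positive multiple of $|x|^{(2-s)p}$. This is not integrable.

The other examples concentrate at a sequence of scales.

**Lemma 7.1.** *There are functions $0\le\chi_n\in C_c^\infty(-1,1)$, equal to constants $a_n>0$ on intervals $[-r_n,r_n]$, and numbers $\delta_n\to0$, such that*
$$
\sum_{i=0}^2\delta_n^{2-i}\|x^i\chi_n\|_{W^{s,p}}\le2^{-n},\qquad a_n\delta_n^{s_*-s}\to\infty,
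$$
$$
r_n/\delta_n\to\infty,\qquad a_n^{-p}\delta_n^{-2p-1}e^{-r_n^2/8\delta_n^2}\to0.
$$

*Proof.* It suffices to find $\chi_n$ with $\|x^2\chi_n\|_{W^{s,p}}\le2^{-n-1}$, and with $a_n=n$ if $s=s_*$. All the conditions then hold for $\delta_n$ small enough. For $s>s_*$, take a small multiple of $\zeta$.

For $s=s_*$, let $\chi=L^{-1}\sum_{l=1}^L\zeta(2^lx)$, which equals $1$ near $0$. By scaling,
$$h^{-s}\|\Delta_h^3(x^2\chi)\|_p\le\frac CL\sum_{l=1}^L\min\big((2^lh)^{-s},(2^lh)^{3-s}\big).$$
The sum is bounded uniformly in $h$ and $L$, and its integral against $dh/h$ is $O(L)$. Thus $[x^2\chi]^p\le CL^{1-p}$, while $\|x^2\chi\|_p\le C/L$. Take $\chi_n=n\chi$ with $L$ large. ∎

Define, for $i=0,1,2$,
$$f_i(x)=\sum_{n\ge1}\delta_n^{2-i}(x-4n)^i\chi_n(x-4n)\in W^{s,p}(\mathbb R).$$

**Lemma 7.2.** *Let $w_n\in L^p(\mathbb R^2)$. Suppose that, for all $y$ in a set of positive measure,*
$$a_n^{-1}\delta_n^{-2}\,w_n(4n+\delta_n\xi,y)\to W(\xi,y)\qquad\text{for every }\xi,$$
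*where $W(\cdot,y)$ is continuous and is not a polynomial. Then $[w_n]_{e_1}\to\infty$.*

*Proof.* The rescaled function has seminorm $(a_n\delta_n^{s_*-s})^{-1}[w_n]_{e_1}$. The $m$-th differences of $W(\cdot,y)$ do not all vanish. By Fatou's lemma, these seminorms have a positive lower limit. ∎

**Example 2 (failure of (c) and (d)).** Let $w=(f_0^p+f_2^p)^{1/p}$. Its rescaled limit is $(1+|\xi|^{2p})^{1/p}$. This is not a polynomial, because its difference from $\xi^2$ is positive and tends to zero at infinity. Lemma 7.2, applied to $w(x)\zeta(y)$, shows that $w\notin W^{s,p}$.

The normalization of $w(x)^p\zeta(y)^p$ is a convex combination of two regular densities, so (c) fails. Next, take non-negative $\phi_0,\phi_2\in C_c^\infty$ with disjoint supports and unit $L^p$ norms. The regular plan
$$c\,\big(f_0(x)\phi_0(y)+f_2(x)\phi_2(y)\big)^p \tag{7.1}$$
has first marginal $c\,w^p$, so (d) fails.

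**Example 3 (failure of (e)).** Put $\alpha(x)=\arctan((x-4n)/\delta_n)$ for $|x-4n|<1$, and $\alpha=0$ elsewhere. Set
$$\rho=c^p(f_0+f_2)^p,\qquad\kappa(x,y)=\big(1+\cos^2(y-\alpha(x))\big)^p,\qquad\mu=\rho(x)\kappa(x,y)\phi(y)^p.$$
Here $c$ makes $\rho$ a probability, and $0\le\phi\in C_c^\infty$ is chosen so that $\sum_{l\in\mathbb Z}\phi(y+2\pi l)^p$ is constant. Then $\int\kappa(x,y)\phi(y)^pdy$ does not depend on $x$, and we normalize it to be $1$. We have
$$\mu^{1/p}=c\,\phi(y)\big(f_0(1+\cos^2y)+2f_1\sin y\cos y+f_2(1+\sin^2y)\big)\in W^{s,p}(\mathbb R^2).$$
The marginals are $\rho_1=\rho$ and $\rho_2=b\,\phi^p$, where $b=\int\kappa\rho\,dx$ is smooth and $1\le b\le2^p$. Both are regular.

Introduce the Markov operators
$$K_jv=\eta^\varepsilon*\frac{\eta^\varepsilon*(\rho_jv)}{\eta^\varepsilon*\rho_j},\qquad\text{so that}\qquad\Theta^\varepsilon[\mu]=\rho_1\rho_2\,(K_1\otimes K_2)[\kappa/b].$$
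Fix $y$ with $\phi(y)>0$. Since $\rho_2$ is bounded, continuous and positive at $y$, the kernel of $K_2$ at $y$ converges weakly to the Dirac mass at $y$. The function $\kappa/b$ is bounded, and Lipschitz in its second variable uniformly in $x$. Hence, uniformly in $x$,
$$\Theta^\varepsilon[\mu](x,y)=\rho(x)\phi(y)^p\big(K_1[\kappa(\cdot,y)](x)+o(1)\big).$$

Now take $\varepsilon=\delta_n^2$ and $x=4n+\delta_n\xi$. The rescaled density $(ca_n\delta_n^2)^{-p}\rho(4n+\delta_n\xi)$ equals $\tilde\rho(\xi)=(1+\xi^2)^p$ for $|\xi|\le r_n/\delta_n$. Its total mass is $(ca_n)^{-p}\delta_n^{-2p-1}$. By the last condition of Lemma 7.1, the region $|\xi|>r_n/\delta_n$ contributes $o(1)$ to the two inner convolutions at each fixed point. Their ratio stays in $[1,2^p]$. By bounded convergence, $K_1[\kappa(\cdot,y)]$ converges pointwise in $\xi$ to
$$F=\eta^1*\frac{\eta^1*(\tilde\rho\tilde\kappa)}{\eta^1*\tilde\rho},\qquad\tilde\kappa(\xi)=\big(1+\cos^2(y-\arctan\xi)\big)^p.$$
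The rescaled limit of $\Theta^{\delta_n^2}[\mu]^{1/p}$ is therefore $c\,\phi(y)Q(\xi)$, with $Q=(1+\xi^2)F^{1/p}$.

Suppose that $Q$ is a polynomial. Since $1\le F\le2^p$ on $\mathbb R$, it has degree two. As a Gaussian convolution of a bounded function, $F$ is entire, so the residues of
$$\frac{F'}F=p\Big(\frac{Q'}Q-\frac{2\xi}{1+\xi^2}\Big)$$
are non-negative. This forces $Q(\pm i)=0$, and so $F$ is constant. Gaussian convolution is injective on functions of polynomial growth. Using this twice shows that $\tilde\kappa$ is constant, which is false.

By Lemma 7.2, $\mathcal E^{s,p}(\Theta^{\delta_n^2}[\mu])\to\infty$. Thus the smoothed plans are not even bounded in $\mathcal P^{s,p}$.

## 8. Densities of wave-functions

Let $p=2$. For a normalized $\psi\in L^2((\mathbb R^d)^N;\mathbb C)$, denote by $\rho_\psi$ the first marginal of $|\psi|^2$. Lieb [13] identified the densities of $H^1$ wave-functions with $\mathcal P^{1,2}(\mathbb R^d)$.

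**Corollary 8.1.** *Let $s\ge1$ and $N\ge2$.*

- *(i) The densities of non-negative symmetric wave-functions in $H^s$ form exactly the set $\mathcal P^{s,2}(\mathbb R^d)$ if and only if $s<5/2$.*
- *(ii) The densities of antisymmetric wave-functions in $H^s$ form exactly this set if and only if $s<3/2$.*

*Proof.* (i) Every $\rho\in\mathcal P^{s,2}$ is the density of $\sqrt\rho^{\,\otimes N}\in H^s$. For $s<5/2$, the reverse inclusion is Theorem 1.1(d).

For $s\ge5/2$, symmetrize the square root of (7.1), extended to $(\mathbb R^d)^N$ as in Section 7. Choose the bumps of particles $2,\dots,N$ with disjoint supports in the half-space where the first coordinate is negative. The permuted terms then have disjoint supports. On the opposite half-space the density is a multiple of that in Example 2, so it is not regular.

(ii) Let $s<3/2$. By [6, 17], $f\mapsto|f|$ is bounded on real-valued $H^s$. Hence $|\operatorname{Re}\psi|$ and $|\operatorname{Im}\psi|$ lie in $H^s$. Subadditivity of $\mathcal J_e$ and (3.3) give $\mathcal J_e(|\psi|^2)<\infty$, so $\rho_\psi\in\mathcal P^{s,2}$.

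Conversely, given $\rho\in\mathcal P^{s,2}$, use the orthonormal orbitals of Harriman and Lieb [10, 13],
$$\sqrt\rho\;e^{2\pi ilF},\qquad l=1,\dots,N,$$
where $F$ is the distribution function of the first coordinate under $\rho$. Since $\sqrt{F'}\in H^1(\mathbb R)$, the exponentials belong to $C_b^{1,1/2}$. They are therefore multipliers of $H^s$ [19, §2.8.2]. The Slater determinant of these orbitals lies in $H^s$ and has density $\rho$.

For $s\ge3/2$, take a Slater determinant of disjointly supported $C_c^\infty$ orbitals, one of which is a non-zero multiple of the first coordinate $t$ near the origin. There $\sqrt{\rho_\psi}=c|t|$, which is not locally in $H^{3/2}$. ∎

## References

1. D. R. Adams, M. Frazier, *Composition operators on potential spaces*, Proc. Amer. Math. Soc. 114 (1992).
2. U. Bindini, *Smoothing operators in multi-marginal Optimal Transport*, arXiv:1901.07407.
3. U. Bindini, L. De Pascale, *Optimal transport with Coulomb cost and the semiclassical limit of density functional theory*, J. Éc. polytech. Math. 4 (2017).
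4. U. Bindini, L. De Pascale, *From wave-functions to single electron densities*, arXiv:1907.02024.
5. S. G. Bobkov, *Fisher-type information involving higher order derivatives*, arXiv:2412.10200.
6. G. Bourdaud, Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal. 97 (1991).
7. C. Cotar, G. Friesecke, C. Klüppelberg, *Smoothing of transport plans with fixed marginals and rigorous semiclassical limit of the Hohenberg–Kohn functional*, Arch. Ration. Mech. Anal. 228 (2018).
8. M. Ghisi, M. Gobbino, *Higher order Glaeser inequalities and optimal regularity of roots of real functions*, arXiv:1107.2694.
9. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
10. J. E. Harriman, *Orthonormal orbitals for the representation of an arbitrary density*, Phys. Rev. A 24 (1981).
11. M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof, *"Schrödinger inequalities" and asymptotic behavior of the electron density of atoms and molecules*, Phys. Rev. A 16 (1977).
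12. M. Lewin, *Semi-classical limit of the Levy–Lieb functional in Density Functional Theory*, C. R. Math. 356 (2018).
13. E. H. Lieb, *Density functionals for Coulomb systems*, Int. J. Quantum Chem. 24 (1983).
14. P.-L. Lions, G. Toscani, *A strengthened central limit theorem for smooth densities*, J. Funct. Anal. 129 (1995).
15. P.-L. Lions, C. Villani, *Régularité optimale de racines carrées*, C. R. Acad. Sci. Paris 321 (1995).
16. V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, 2011.
17. P. Oswald, *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Comment. Math. Univ. Carolin. 33 (1992).
18. K. Ray, J. Schmidt-Hieber, *A regularity class for the roots of non-negative functions*, arXiv:1510.09054.
19. H. Triebel, *Theory of Function Spaces*, Birkhäuser, 1983.
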